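\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\lb}{\lambda}
\newcommand{\Lb}{\Lambda}
\newcommand{\ka}{\kappa}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\ZL}{\mathrm{ZL}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cco}{\overline{\operatorname{co}}}

\begin{document}

\title[ZHU--LI PRINCIPLES AND CHOICE]
{THE EXACT CHOICE STRENGTH OF ZHU--LI PRINCIPLES\\ WITH NON-MONOTONE DIRECTIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Turinici proved that the vectorial Zhu--Li variational principle, whose
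perturbation directions form an increasing family, is equivalent to
Dependent Choice (DC). We drop the monotonicity of the directions, keep a
triangle condition and a directional lower bound, and determine in ZF the
strength of the resulting principles. Suppose that ascending Cauchy
sequences converge to upper bounds, that the target is metrizable, and that
no direction lies in the closure of the negative cone. Then the principle
for countably determined ranges (for instance, in separable or Hilbert
spaces) is still equivalent to DC, while the principle for ranges in closed
convex sets with Corson's property (C) is equivalent to $\DC_{\om_1}$.
With $\ka$ minorants for the directions and the corresponding completeness
for nets of length at most $\ka$, it is equivalent to $\DC_\ka$; the case
$\ka=\om$ contains Turinici's theorem. For orders with closed sections, it
is equivalent to the Axiom of Choice on complete spaces, and to Dependent
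Multiple Choice on compact spaces with countably many minorants.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a nonempty set. An \emph{rs-pseudometric} on $X$ is a symmetric
map $X\times X\to[0,\infty)$ that vanishes on the diagonal. A family
$D=(d_\lb;\lb\in\Lb)$ of such maps is \emph{sufficient} if for all $x\ne y$
some $d_\lb(x,y)$ is positive. A sufficient family is a \emph{Fang metric}
if $\Lb$ is directed, $d_\lb$ increases with $\lb$, and each $\lb$ admits
$\mu\ge\lb$ with
\begin{equation}\label{tri}
d_\lb(x,z)\le d_\mu(x,y)+d_\mu(y,z)\qquad(x,y,z\in X).
\end{equation}
Let $Y$ be a real vector space, quasi-ordered by a convex cone $K$. Given
$F:X\to Y$ and a family of \emph{directions} $k:\Lb\to K$, write
\begin{equation}\label{ord}
x\preceq y\quad\text{iff}\quad
d_\lb(x,y)\,k(\lb)\le_K F(x)-F(y)\ \text{ for all }\lb\in\Lb.
\end{equation}
A variational principle for these data asserts that $\preceq$ is a
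\emph{Zorn order}: for each $x_0\in X$ there is $\bar x\succeq x_0$ such
that $\bar x\preceq x$ only for $x=\bar x$.

Let $H\supseteq K$ be a convex cone which is \emph{Archimedean}: if
$h-tv\in H$ for all $t\ge0$, then $v\in-H$. Consider the conditions
\begin{itemize}
\item[(a01)] $F(X)\subseteq b+H$ for some $b\in Y$, and
$k(\Lb)\cap(-H)=\emptyset$;
\item[(a02)] $k$ is increasing: $\lb\le\mu$ implies $k(\lb)\le_K k(\mu)$;
\item[(a03)] every $D$-Cauchy sequence along which $F$ is $K$-descending
converges;
\item[(a04)] the limit of a convergent $\preceq$-ascending sequence is an
upper bound of it.
\end{itemize}

\begin{theorem}[{Turinici \cite[Theorem 3]{T10}}]\label{t1}
Assume DC. If $D$ is a Fang metric and (a01)--(a04) hold, then $\preceq$ is
a Zorn order.
\end{theorem}

(In \cite{T10} the cone $K$ is also semi-Archimedean; we shall not need
this.) Theorem \ref{t1} contains the principles of Zhu and Li \cite{ZL},
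Hamel \cite{Ha} and Ekeland \cite{Ek}. Ekeland's principle implies DC
\cite{Br,DM}. Hence Theorem \ref{t1} is equivalent to DC, and so to the
Brezis--Browder principle \cite{BB} (BB for short). This equivalence is the
main conclusion of \cite{T10}.

The proof depends on (a02), which places a single direction below cofinally
many others and so reduces the problem to one real function. The later
set-valued principles of Qiu \cite{Q} and of Hamel and Z\u alinescu
\cite{HZ} also rest on a monotone extended real function. Turinici
\cite{T13} extended the equivalence with DC to countably many real
functions, and noted that his results do not carry over in general to
uncountable families. Other vector principles, such as those of N\'emeth
\cite{Ne} and of Gajek and Zagrodny \cite{GZ}, are obtained by transfinite
arguments with the Axiom of Choice (AC).

We remove (a02) and find exactly how much choice is then required. The
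answer is Theorem \ref{t2} in Section 4. Its principal part concerns
sequential completeness, metrizable targets and directions outside
$-\cl K$, under a triangle condition and a directional lower bound. For
countably determined ranges the principle remains equivalent to DC, however
many directions there are. For ranges in closed convex sets with Corson's
property (C) it is equivalent to the strictly stronger axiom $\DC_{\om_1}$.
Three further versions are equivalent to $\DC_\ka$, to AC and to Dependent
Multiple Choice. We make no claim of novelty for the existence statements
when AC is assumed; the contribution is the equivalences.

The tools are a vector form of BB (Section 2) and a proof, from DC alone,
that certain tree spaces have property (C) (Section 3). The converse
implications occupy Sections 5 and 6. We work in ZF, without choice, and
name each choice principle where it is used.

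\section{Maximal statements}

\textbf{(A)} Throughout, $\ka$ is an infinite well-ordered cardinal, limit
ordinals are nonzero, and finite sets are countable. A \emph{$\ka$-scheme}
is a set $T$ of sequences of length less than $\ka$ such that
\begin{itemize}
\item[(b01)] $T$ contains the empty sequence, is closed under restriction
to initial segments, and each member has a proper extension in $T$;
\item[(b02)] a sequence of limit length less than $\ka$ lies in $T$
whenever all its proper initial segments do.
\end{itemize}
A \emph{branch} is a sequence of length $\ka$ whose proper initial segments
lie in $T$. L\'evy's principle $\DC_\ka$ \cite{Le}, in tree form, says that
every $\ka$-scheme has a branch. Thus $\DC_\om$ is DC. We use the following
standard facts \cite[Ch.~8]{Je}. The principle $\DC_\ka$ implies DC, and DC
implies countable choice. Under countable choice, countable unions of
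countable sets are countable, so countable subsets of $\om_1$ are bounded.
If ZF is consistent, DC does not imply $\DC_{\om_1}$.

Dependent Multiple Choice (DMC), due to Blass \cite{Bl}, is the following
consequence of DC. Let $\mathcal R$ be a relation on a nonempty set in which
every element has an $\mathcal R$-successor. Then there are nonempty finite
sets $A_0,A_1,\dots$ such that each element of $A_j$ has an
$\mathcal R$-successor in $A_{j+1}$.

\medskip
\textbf{(B)} Let $(M,\le)$ be a nonempty quasi-ordered set. Its
\emph{sections} are the sets $M(x,\le)=\{y\in M;\ x\le y\}$. A subset of
$M$ is \emph{cofinal} if it meets every section, and \emph{invariant} if it
contains the section of each of its points. Call $M$ \emph{$\ka$-inductive}
if every ascending net indexed by a limit ordinal $\delta\le\ka$ has an
upper bound.

The first lemma is the usual distributivity argument for closed forcing;
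for $\ka=\om$ see \cite[Proposition 5]{T13}. The second follows the proof of
the Baire theorem for compact spaces from DMC; see \cite{FM}.

\begin{lemma}[$\DC_\ka$]\label{l1}
If $M$ is $\ka$-inductive and the sets $O_\al$ $(\al<\ka)$ are cofinal and
invariant, then $\bigcap_\al O_\al$ is cofinal.
\end{lemma}

\begin{proof}
Fix $u\in M$. The ascending sequences $s$ in $M(u,\le)$, of length less
than $\ka$, with $s(\al)\in O_\al$ for all $\al$ in their domain, form a
$\ka$-scheme. An upper bound of a branch lies in $M(u,\le)$ and in every
$O_\al$.
\end{proof}

\begin{lemma}[DMC]\label{l2}
Let $M$ carry a compact topology in which all sections are closed. If the
sets $O_n$ $(n<\om)$ are cofinal and invariant, then $\bigcap_n O_n$ is
cofinal.
\end{lemma}

\begin{proof}
Fix $u$, and consider the pairs $(n,x)$ with $x\ge u$ and
$x\in O_0\cap\dots\cap O_n$. Declare $(n+1,y)$ a successor of $(n,x)$ when
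$x\le y$. Every pair has a successor, so DMC gives finite sets $A_j$. Put
$A'_0=A_0$, and let $A'_{j+1}$ consist of the members of $A_{j+1}$ that
succeed a member of $A'_j$. These sets are nonempty, and $n\ge j$ for
$(n,x)\in A'_j$. The sets
$$C_j=\bigcup\{M(x,\le);\ (n,x)\in A'_j\}$$
are nonempty, closed and decreasing, and $C_j\subseteq O_j\cap M(u,\le)$.
By compactness they have a common point.
\end{proof}

\textbf{(C)} Let $Y$ be a metrizable topological vector space, and write
$\cco$ for the closed convex hull. A \emph{convex cluster point} of a
sequence $(y_j)$ is a point of $\bigcap_i\cco\{y_j;\ j\ge i\}$. We call
$A\subseteq Y$ \emph{countably determined} if there are sets
$B_n\subseteq Y$ $(n<\om)$ such that
\begin{itemize}
\item[(b03)] for each $y\in A$ there is a sequence $(n_j)$ with
$y\in\bigcap_jB_{n_j}$, such that every sequence with $y_j\in B_{n_j}$ for
all $j$ has a convex cluster point.
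\end{itemize}
A closed convex set $A$ has \emph{property} (C) \cite{Co,Po} if
\begin{itemize}
\item[(b04)] a family of closed convex subsets of $A$ has a common point
whenever each countable subfamily does.
\end{itemize}

\begin{remark}\label{r1}
Under DC, every subset of a separable $Y$ is countably determined: take a
countable base for $(B_n)$. So is every subset of a Hilbert space of any
dimension: take the balls of radius $n$ about $0$. Indeed, for a bounded
sequence the points of least norm in the sets $\cco\{y_j;\ j\ge i\}$ form a
Cauchy sequence.

Condition (b03) is modelled on the weakly countably determined Banach
spaces of Va\v s\'ak \cite{Va}. For these there are weak$^*$ compact sets
$C_n\subseteq Y^{**}$ such that, for each $y\in Y$, those containing $y$
have intersection inside $Y$. Under AC such spaces satisfy (b03): close
$(C_n)$ under finite intersections, put $B_n=C_n\cap Y$, choose the
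$C_{n_j}$ decreasing, and apply Mazur's theorem to a weak cluster point.
This covers the reflexive and the weakly compactly generated spaces.
\end{remark}

\begin{proposition}\label{p1}
Let $M$ be $\om$-inductive, and let $H$ be a closed convex cone in a
metrizable topological vector space $Y$. Let $G:M\to Y$ satisfy
$G(x)-G(y)\in H$ whenever $x\le y$. Assume one of the following:
\begin{itemize}
\item[i)] DC holds and $G(M)$ is countably determined;
\item[ii)] $\DC_{\om_1}$ holds and $G(M)$ lies in a closed convex set with
property (C).
\end{itemize}
Then for each $u\in M$ there is $v\ge u$ such that $G(v)-G(w)\in-H$ for all
$w\ge v$.
\end{proposition}

\begin{proof}
\textbf{i)} Let $(V_m)$ be a countable base of neighbourhoods of $0$, and
put
$$O_m=\{x\in M;\ G(x)-G(y)\in V_m-H\text{ for all }y\ge x\}.$$
The set $V_m-H$ is stable under subtraction of elements of $H$, so $O_m$ is
invariant. Since $H$ is closed, $\bigcap_m(V_m-H)=-H$. By Lemma \ref{l1},
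it is enough to show that each $O_m$ is cofinal.

Take $(B_n)$ as in (b03) for $G(M)$. Let $W_n$ be the set of those $x$ for
which $G^{-1}(B_n)$ either misses $M(x,\le)$ or meets $M(y,\le)$ for every
$y\ge x$. This set is invariant. It is cofinal, because if the second
alternative fails at $x$, the first holds at some $y\ge x$.

Suppose that $O_m$ misses some section. By Lemma \ref{l1}, that section
contains a point $x\in\bigcap_nW_n$. Let $(n_j)$ be attached to $G(x)$ by
(b03). Since $G(x)\in B_{n_j}$, the second alternative holds for each
$n_j$. By DC there is an ascending sequence $(x_j)$, with $x_0=x$, whose
images $y_j=G(x_j)$ satisfy
\begin{equation}\label{gap}
y_j\in B_{n_j},\qquad y_j-y_{j+1}\notin V_m-H\qquad(j<\om).
\end{equation}
Indeed, $x_j\notin O_m$ gives $z\ge x_j$ with $y_j-G(z)\notin V_m-H$, and
any $x_{j+1}\ge z$ with $G(x_{j+1})\in B_{n_{j+1}}$ will do.

Let $p$ be a convex cluster point of $(y_j)$. The closed convex set $y_j-H$
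contains $y_i$ for all $i\ge j$, so $y_j-p\in H$ for every $j$. Choose $j$
and a convex combination $c$ of $y_0,\dots,y_j$ with $c-p\in V_m$. Then
$c-y_j\in H$, and
$$y_j-y_{j+1}=(c-p)-(c-y_j)-(y_{j+1}-p)\in V_m-H.$$
This contradicts \eqref{gap}.

\textbf{ii)} Suppose that the conclusion fails at $u$. Consider the
ascending sequences $s$ of countable length in $M(u,\le)$ such that
$G(s(\al))-G(s(\be))\notin H$ for $\be<\al$. Such a sequence has an upper
bound $v\ge u$, since countable limit ordinals have cofinality $\om$. It can
be prolonged by any $w\ge v$ with $G(w)-G(v)\notin H$. So these sequences
form an $\om_1$-scheme. Let $(y_\al;\ \al<\om_1)$ be the image of a branch
under $G$.

By (b04), the sets $\cco\{y_\be;\ \be\ge\al\}$ have a common point $p$. As
before, $y_\al-p\in H$ for all $\al$. On the other hand, $p$ is the limit of
a sequence of convex combinations of the $y_\be$. All indices involved are
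below some $\gamma<\om_1$, so $p-y_\gamma\in H$. Hence
$y_{\gamma+1}-y_\gamma\in H$, a contradiction.
\end{proof}

Part ii) follows the familiar plan of excluding uncountable well-ordered
chains; compare \cite{GZ}. Part i) never constructs such a chain, and this
is why DC suffices there.

\section{Tree spaces}

Let $P$ be a partially ordered set such that
\begin{itemize}
\item[(c01)] each set ${\downarrow}t=\{s\in P;\ s\le t\}$ is a chain, and
every chain in $P$ is countable.
\end{itemize}
For $y:P\to\R$ put
$$\|y\|=\sup\Big\{\sum_{t\in c}|y(t)|;\ c\text{ is a finite chain in }P\Big\}.$$
Let $E(P)$ be the closed span of the unit vectors $e_t$ in the Banach space
of all functions of finite norm. Restriction to a subset of $P$ does not
increase the norm, and
\begin{equation}\label{anti}
\Big\|\sum_{p=1}^m c_pe_{t_p}\Big\|=\max_p|c_p|
\quad\text{if }t_1,\dots,t_m\text{ are pairwise incomparable.}
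\end{equation}

Spaces of this kind are well known, and under AC they are weakly Lindel\"of;
see Argyros and Mercourakis \cite{AM}. We need property (C) in a situation
where $\DC_{\om_1}$ fails, and where we cannot appeal to ultrafilters or to
the Hahn--Banach theorem. Their place is taken by the next lemma, a
choice-free relative of the tree lemma of Baumgartner, Malitz and Reinhardt
\cite{BMR}.

Let $n\ge1$. Call $\cF\subseteq P^n$ \emph{small} if some countable subset
of $P$ contains at least one coordinate of each $a\in\cF$, and \emph{large}
otherwise. Subsets and finite unions of small sets are small.

\begin{lemma}\label{l3}
Let $\cF\subseteq P^n$ be large and $m\ge1$. There are
$a^1,\dots,a^m\in\cF$ such that, for each $i\le n$, the points
$a^1_i,\dots,a^m_i$ are pairwise incomparable.
\end{lemma}

\begin{proof}
For $\cG\subseteq P^n$ write
$$\cG[i,t]=\{a\in\cG;\ a_i\ge t\},\qquad
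P_i(\cG)=\{t\in P;\ \cG[i,t]\text{ is large}\}.$$
Replace $\cF$ by a large subset for which
$J=\{i;\ P_i(\cF)\text{ is countable}\}$ has the greatest possible size.
Then $P_i(\cG)$ is uncountable whenever $i\notin J$ and $\cG\subseteq\cF$
is large.

Let $i\notin J$, and let $\cG,\cG'\subseteq\cF$ be large. By (c01), the set
$P_i(\cG)$ contains incomparable points $s,s'$, and $P_i(\cG')$ contains a
point $t\notin{\downarrow}s\cup{\downarrow}s'$. Incomparable points have no
common upper bound. Hence $t$ is incomparable with one of $s,s'$, say $s$.
The sets $\cG[i,s]$ and $\cG'[i,t]$ are large, and the $i$-th coordinate of
any member of the first is incomparable with that of any member of the
second.

Start with $\cG_1=\dots=\cG_m=\cF$, and shrink in this way once for each
$i\notin J$ and each pair of indices. We obtain large sets $\cG_p$ such that
any choice of $a^p\in\cG_p$ satisfies the assertion for all $i\notin J$.

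Now choose $a^q\in\cG_q$ successively, requiring for $i\in J$ that
$$a^q_i\notin P_i(\cF),\qquad\text{and}\qquad
a^q_i\notin{\downarrow}a^p_i,\quad a^q\notin\cF[i,a^p_i]\quad(p<q).$$
Each of these finitely many requirements excludes a small set. For the last
one this holds because $a^p_i\notin P_i(\cF)$. So the choice is possible,
and it gives the assertion for $i\in J$.
\end{proof}

\begin{proposition}[DC]\label{p2}
Under (c01), the space $E(P)$ has property (C).
\end{proposition}

\begin{proof}
\textbf{I)} Let $C\subseteq E(P)$ be nonempty, closed and convex. For
$q\in E(P)$, $\eps>0$ and $n\ge1$, let $\cF(C,q,\eps,n)$ be the set of all
$a\in P^n$ such that
$$\dist\Big(q+\sum_{i=1}^nc_ie_{a_i},\,C\Big)<\eps
\quad\text{for some }c_1,\dots,c_n\in[-n,n].$$
We claim that
\begin{equation}\label{large}
\cF(C,q,\eps,n)\text{ is large}\ \Longrightarrow\ \dist(q,C)\le\eps.
\end{equation}
Take $a^1,\dots,a^m$ from Lemma \ref{l3}, with corresponding coefficients
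$c^p_i$, and put $r=m^{-1}\sum_{i}\sum_{p}c^p_ie_{a^p_i}$. By \eqref{anti},
$\|r\|\le n^2/m$. By convexity, $\dist(q+r,C)<\eps$. Since $m$ is
arbitrary, \eqref{large} follows.

\textbf{II)} Let $\cC$ be a nonempty family of closed convex sets whose
countable subfamilies have common points. For $Z\subseteq P$, let $Q(Z)$ be
the rational span of $\{e_t;\ t\in Z\}$. There are a countable
$Z\subseteq P$ and a nonempty countable $\cC'\subseteq\cC$ such that, for
all $q\in Q(Z)$, all rational $\eps>0$ and all $n\ge 1$:
\begin{itemize}
\item[(c02)] if $\dist(q,C)>\eps$ for some $C\in\cC$, then this holds for
some $C\in\cC'$;
\item[(c03)] if $C\in\cC'$ and $\cF(C,q,\eps,n)$ is small, then each of its
members has a coordinate in $Z$.
\end{itemize}
This is the usual closing-off argument. A countable pair $(Z_j,\cC_j)$
raises countably many such requirements. Each is met by adding one member of
$\cC$ or a countable subset of $P$. By countable choice, a larger countable
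pair $(Z_{j+1},\cC_{j+1})$ meets them all. Iterate by DC and take unions.

\textbf{III)} Take $y\in\bigcap\cC'$ and put $z=y1_Z$. We show that
$z\in C$ for every $C\in\cC'$. Given a rational $\eps>0$, choose
$w\in Q(P)$ with $\|y-w\|<\eps$, and put $q=w1_Z\in Q(Z)$. Then
$\|z-q\|<\eps$ and $\dist(w,C)<\eps$.

If $w\ne q$, write $w-q=\sum_{i=1}^nc_ie_{a_i}$ with all $a_i\notin Z$.
Repeating a point with coefficient $0$, we may assume $|c_i|\le n$. Then $a$
belongs to $\cF(C,q,\eps,n)$ and has no coordinate in $Z$. By (c03) this
family is large, and \eqref{large} gives $\dist(q,C)\le\eps$. The same bound
is immediate if $w=q$. Thus $\dist(z,C)\le2\eps$ for every such $\eps$, and
$z\in C$.

\textbf{IV)} Suppose that $z\notin C$ for some $C\in\cC$. Choose a rational
$\eps>0$ with $\dist(z,C)>2\eps$, and $q\in Q(Z)$ with $\|z-q\|<\eps$. By
(c02), $\dist(q,C')>\eps$ for some $C'\in\cC'$. This is impossible, since
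$z\in C'$. Hence $z\in\bigcap\cC$.
\end{proof}

\section{Main result}

\textbf{(A)} Let $X$ and $\Lb$ be nonempty sets; no order on $\Lb$ is
assumed. Let $K$ be a convex cone in a real vector space $Y$, and let
$F:X\to Y$ and $k:\Lb\to K$ be maps. We say that $F$ is \emph{bounded along}
$h\in K$ if for each $x\in X$ there is $t>0$ such that no $y\in X$ satisfies
$th\le_KF(x)-F(y)$. We call $(X,D,Y,K,k,F)$ a \emph{system} if
\begin{itemize}
\item[(d01)] $D=(d_\lb;\lb\in\Lb)$ is a sufficient family of
rs-pseudometrics on $X$;
\item[(d02)] for each $\lb$ there is $\mu$ satisfying \eqref{tri} and
$k(\lb)\le_Kk(\mu)$;
\item[(d03)] $F$ is bounded along each $k(\lb)$.
\end{itemize}
If every $d_\lb$ satisfies the triangle inequality, then (d02) holds with
$\mu=\lb$ for \emph{every} $k$. Condition (d02) is an instance of the
triangle property of Flores-Baz\'an, Guti\'errez and Novo \cite{FGN}.
Boundedness along a direction is taken from Qiu \cite[Corollary 3.6]{Q}.

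The sets $\{d_\lb<\eps\}$ form a subbase of a separated uniformity on $X$,
to which all topological notions refer. Define $\preceq$ by \eqref{ord}. It
is reflexive, and it is transitive by (d02). It is antisymmetric by (d01),
because (d03) excludes $k(\lb)\in-K$. Also, $x\preceq y$ implies
$F(y)\le_KF(x)$.

\begin{lemma}\label{l4}
In any system:
\begin{itemize}
\item[i)] every $\preceq$-ascending net indexed by a limit ordinal is
Cauchy;
\item[ii)] if $F$ is bounded along $h\in K$ and $\eps>0$, then
$$O(h,\eps)=\{x;\ \text{no }y\succeq x\text{ satisfies }
\eps h\le_KF(x)-F(y)\}$$
is cofinal and invariant in $(X,\preceq)$.
\end{itemize}
\end{lemma}

\begin{proof}
i) If $(x_\al)$ is not Cauchy, there are $\lb$ and $\eps>0$ such that, for
every $n$, we can find $\be_1\le\gamma_1\le\dots\le\be_n\le\gamma_n$ with
$d_\lb(x_{\be_i},x_{\gamma_i})\ge\eps$. Adding the inequalities
\eqref{ord} gives $n\eps k(\lb)\le_KF(x_0)-F(x_{\gamma_n})$. This
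contradicts (d03).

ii) Invariance holds because $F$ is decreasing. Suppose that $O(h,\eps)$
misses the section of $x$. By induction, for every $n$ there is
$y\succeq x$ with $n\eps h\le_KF(x)-F(y)$. This contradicts boundedness
along $h$.
\end{proof}

\textbf{(B)} A system may have the following properties.
\begin{itemize}
\item[(d04)] It is \emph{$\ka$-complete}: every $\preceq$-ascending Cauchy
net indexed by a limit ordinal $\delta\le\ka$ converges to an upper bound of
the net.
\item[(d05)] It is \emph{$\ka$-minorized}: there are $h_\al\in K$
$(\al<\ka)$, along each of which $F$ is bounded, such that for all $x\ne y$
there are $\lb,\al$ with $d_\lb(x,y)>0$ and $h_\al\le_Kk(\lb)$.
\item[(d06)] $Y$ is a metrizable topological vector space and
$k(\Lb)\cap(-\cl K)=\emptyset$.
\item[(d07)] All sections $X(x,\preceq)$ are closed.
\end{itemize}
Each principle in the table asserts that $\preceq$ is a Zorn order for every
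system with the listed properties.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lp{0.72\textwidth}}
$\ZL(\ka)$ & $\ka$-complete and $\ka$-minorized.\\
$\ZL(\mathrm{cd})$ & $\om$-complete, (d06), and $F(X)$ is countably
determined.\\
$\ZL(\mathrm{C})$ & $\om$-complete, (d06), and $F(X)$ lies in a closed
convex set with property (C).\\
$\ZL(\infty)$ & (d07), and every Cauchy net in $X$ converges.\\
$\ZL(\mathrm{comp})$ & (d07), $\om$-minorized, and $X$ is compact.
\end{tabular}
\end{center}

The converse implications will need only very regular data. Call the data
\emph{standard} if
\begin{itemize}
\item[(d08)] $D$ is a Fang metric, every $d_\lb$ satisfies the triangle
inequality, every Cauchy net converges, and (d07) holds;
\item[(d09)] $Y$ is a Banach space, $K$ is closed, $K\cap(-K)=\{0\}$,
$F(X)\subseteq K$ and $k(\Lb)\subseteq K\setminus\{0\}$.
\end{itemize}
Standard data form a system. Indeed, a failure of (d03) would give $x,\lb$
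with $tk(\lb)\le_KF(x)$ for all $t>0$, and hence $k(\lb)\in-K$. A standard
system satisfies (d06) and is $\ka$-complete for every $\ka$. With $H=K$, it
satisfies all hypotheses of Theorem \ref{t1} on the data, except possibly
(a02).

\medskip
\textbf{(C)} We can now state the result.

\begin{theorem}\label{t2}
The following are provable in ZF.
\begin{itemize}
\item[i)] $\ZL(\mathrm{cd})$ is equivalent to DC.
\item[ii)] $\ZL(\mathrm{C})$ is equivalent to $\DC_{\om_1}$.
\item[iii)] For every infinite well-ordered cardinal $\ka$, $\ZL(\ka)$ is
equivalent to $\DC_\ka$.
\item[iv)] $\ZL(\infty)$ is equivalent to AC.
\item[v)] $\ZL(\mathrm{comp})$ is equivalent to DMC.
\end{itemize}
Each equivalence remains true if the variational principle is restricted to
standard systems.
\end{theorem}

\begin{proof}
We derive here the variational principles from the choice principles. The
converses, for standard systems, are Propositions \ref{p3}, \ref{p4} and
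\ref{p5}.

\textbf{I)} By Lemma \ref{l4} i), the order of a $\ka$-complete system is
$\ka$-inductive.

\textbf{II)} For i) and ii), apply Proposition \ref{p1} to $(X,\preceq)$,
with $G=F$ and $H=\cl K$. Given $x_0$, we obtain $\bar x\succeq x_0$ such
that $F(y)-F(\bar x)\in H$ for all $y\succeq\bar x$. For such $y$, adding
this to \eqref{ord} gives $-d_\lb(\bar x,y)k(\lb)\in H$ for every $\lb$. By
(d06), all $d_\lb(\bar x,y)$ vanish. So $y=\bar x$.

\textbf{III)} Let the system be $\ka$-minorized. Every point $\bar x$ of
\begin{equation}\label{int}
\bigcap\{O(h_\al,2^{-m});\ \al<\ka,\ m<\om\}
\end{equation}
is maximal. To see this, suppose that $\bar x\preceq y\ne\bar x$. Take
$\lb,\al$ from (d05), and $m$ with $2^{-m}\le d_\lb(\bar x,y)$. Then
$2^{-m}h_\al\le_KF(\bar x)-F(y)$, which is excluded.

In ZF, $\ka\times\om$ has cardinality $\ka$. So in case iii) the set
\eqref{int} is cofinal by Lemmas \ref{l4} and \ref{l1}. In case v), where
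$\ka=\om$, it is cofinal by Lemmas \ref{l4} and \ref{l2}.

\textbf{IV)} For iv), use AC to find $\ka\ge|\Lb|$. The system is
$\ka$-complete by (d07), and it is $\ka$-minorized by the vectors $k(\lb)$
themselves. Now iii) applies.
\end{proof}

Theorem \ref{t1} is the case of $\ZL(\om)$ with a single minorant. Indeed,
(d02) follows from (a02). If (d03) failed at $x$ and $\lb$, then (a01) would
give $F(x)-b-tk(\lb)\in H$ for all $t\ge0$, and so $k(\lb)\in-H$. Conditions
(a03) and (a04) give $\om$-completeness. Finally, fix $\theta\in\Lb$. Any
two distinct points are separated by some $d_\lb$ with $\lb\ge\theta$, so
(d05) holds with the one vector $k(\theta)$.

Part i) extends the equivalence with DC to arbitrarily many unrelated
directions. For example, let $Y$ be a Hilbert space, let $H=K$ be closed,
and let each $d_\lb$ satisfy the triangle inequality. By Remark \ref{r1},
Theorem \ref{t1} then holds in ZF+DC with (a02) deleted. No normality or
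regularity of the cone is needed.

Part ii) sets a limit to such extensions. The completeness assumption in
$\ZL(\mathrm C)$ involves only sequences. Nevertheless, if ZF is consistent,
this principle cannot be deduced in ZF from BB, from Ekeland's principle, or
from any other consequence of DC, such as Qiu's pre-order principle
\cite[Theorem 2.1]{Q}. By Step II), the same is true of the vector form of
BB for property (C) in Proposition \ref{p1}. In contrast, all the sequential
extensions of BB examined in \cite[Section 2]{T10} are equivalent to BB.

\section{Scalar versions}

Let $T$ be a $\ka$-scheme, ordered by inclusion, and let $T^+$ be the set of
its members of successor length. For $u\in T^+$ and $t\in T$, put
$\chi_u(t)=1$ if $u\subseteq t$, and $\chi_u(t)=0$ otherwise. The \emph{tree
uniformity} is the coarsest uniformity on $T$ for which all $\chi_u$ are
uniformly continuous.

\begin{lemma}\label{l5}
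The tree uniformity is separated, and all sections $T(s,\subseteq)$ are
closed. If $T$ has no branch, every Cauchy net in $T$ converges.
\end{lemma}

\begin{proof}
Each sequence is the union of its initial segments of successor length. So
$s\subseteq t$ iff $\chi_u(s)\le\chi_u(t)$ for all $u$. This gives the first
two assertions.

Along a Cauchy net, each $\chi_u$ is eventually constant. Let $U$ be the set
of those $u$ for which the constant is $1$. It is a chain, and it contains
all initial segments of successor length of its members. Put $t=\bigcup U$.
All proper initial segments of $t$ lie in $T$, so its length is less than
$\ka$. Then $t\in T$: either $t$ is empty, or $t\in U$, or (b02) applies.
Finally, for $u\in T^+$ we have $u\subseteq t$ iff $u\in U$. Hence the net
converges to $t$.
\end{proof}

Trees of finite sequences are the customary means of deriving DC and DMC
from maximal or Baire principles; compare \cite{Br,DM,FM}. The following
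version fits our setting.

\begin{proposition}\label{p3}
Restrict the principles to standard systems with $Y=\R$, $K=[0,\infty)$,
$k\equiv1$ and $F(X)\subseteq[0,1]$. Then each of $\ZL(\mathrm{cd})$ and
$\ZL(\mathrm C)$ implies DC, and $\ZL(\mathrm{comp})$ implies DMC.
\end{proposition}

\begin{proof}
\textbf{I)} Let $T$ be an $\om$-scheme without a branch, and write $|t|$ for
the length of $t$. Let $\Lb$ be the set of nonempty finite subsets of $T^+$,
ordered by inclusion. On $X=T$ define
\begin{align*}
d_\lb(s,t)&=\sum_{u\in\lb}2^{-|u|}\,|\chi_u(t)-\chi_u(s)|,\\
F(t)&=2^{-|t|}=1-\sum_{u\in T^+}2^{-|u|}\chi_u(t).
\end{align*}
This Fang metric generates the tree uniformity. The relation $s\preceq t$
means that
$$\sum_{u\in T^+}2^{-|u|}|\chi_u(t)-\chi_u(s)|\le
\sum_{u\in T^+}2^{-|u|}(\chi_u(t)-\chi_u(s)),$$
which is equivalent to $s\subseteq t$. The system is standard by Lemma
\ref{l5}, and it has no maximal point by (b01). It is $\om$-minorized by the
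number $1$. The interval $[0,1]$ is compact in ZF, so it is countably
determined and has property (C). Thus $\ZL(\mathrm{cd})$ and
$\ZL(\mathrm C)$ both fail if DC fails.

\textbf{II)} Suppose that a relation $\mathcal R$ violates DMC. The finite
sequences whose consecutive terms are $\mathcal R$-related form an
$\om$-scheme $T$ without a branch. By Step I), it suffices to show that $T$
is compact.

Take an open cover with no finite subcover. Call $t$ \emph{bad} if its
section has no finite subcover; the empty sequence is bad. Let $t$ be bad.
Some member of the cover contains a set $\{s;\ d_\lb(s,t)=0\}$. This set
contains $t$, and also the section of every immediate successor of $t$ that
is not an initial segment of a member of $\lb$. Therefore $t$ has finitely
many bad immediate successors, and at least one.

Let $A_j$ be the set of last terms of the bad sequences of length $j+1$.
These sets are nonempty and finite, and each element of $A_j$ has an
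$\mathcal R$-successor in $A_{j+1}$. This contradicts the choice of
$\mathcal R$.
\end{proof}

\section{Beyond dependent choice}

\textbf{(A)} We now represent a failure of $\DC_{\om_1}$ in one of the
spaces of Section 3.

\begin{proposition}\label{p4}
$\ZL(\mathrm C)$ for standard systems implies $\DC_{\om_1}$.
\end{proposition}

\begin{proof}
By Proposition \ref{p3}, DC holds. Suppose that $T$ is an $\om_1$-scheme
without a branch. The union of a chain in $T$ has countable length, since
otherwise it would be a branch. Hence every chain in $T$ is countable.

\textbf{I)} Let $\Lb$ be the set of nonempty finite subsets of $T^+$,
ordered by inclusion. On $X=T$ put
$$d_\lb(s,t)=\max_{u\in\lb}|\chi_u(s)-\chi_u(t)|.$$
This is a Fang metric generating the tree uniformity, and each $d_\lb$
satisfies the triangle inequality.

Let $P$ be the disjoint union of $T$ and $\Lb$. Order it so that $T$ keeps
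its order and each element of $\Lb$ is comparable only with itself. Then $P$
satisfies (c01). By Proposition \ref{p2}, the Banach space $Y=E(P)$ has
property (C).

\textbf{II)} For $u\in T^+$, let $u^-$ be $u$ with its last term removed.
For $v\in T$ and $\lb\in\Lb$, define continuous linear functionals on $Y$ by
$$\pi_v(y)=\sum_{s\in T,\ s\subseteq v}y(s),\qquad
\rho_\lb(y)=y(\lb)+\sum_{u\in\lb}\pi_{u^-}(y).$$
The first sum converges absolutely, and $|\pi_v(y)|\le\|y\|$. Let $K$ be the
closed convex cone on which all $\pi_v$ and all $\rho_\lb$ are nonnegative.
If all these functionals vanish at $y$, then $y$ vanishes on $T$, by
induction on length, and then also on $\Lb$. So $K\cap(-K)=\{0\}$. Put
$$F(t)=e_t\quad(t\in T),\qquad k(\lb)=e_\lb\quad(\lb\in\Lb).$$
These are nonzero elements of $K$, so (d09) holds.

\textbf{III)} We check that $\preceq$ is inclusion. If $s\preceq t$, then
$e_s-e_t\in K$. Hence $\pi_t(e_s)\ge\pi_t(e_t)=1$, that is, $s\subseteq t$.

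Conversely, let $s\subseteq t$ and $y=e_s-e_t$. All $\pi_v(y)$ are
nonnegative and $y$ vanishes on $\Lb$, so $y\in K$. This is the inequality
\eqref{ord} when $d_\lb(s,t)=0$. If $d_\lb(s,t)=1$, some $u\in\lb$ satisfies
$s\subsetneq u\subseteq t$. Then $\pi_{u^-}(y)=1$, and so
$\rho_\lb(y-e_\lb)\ge0$. All the other defining functionals vanish at
$e_\lb$. Thus $y-e_\lb\in K$, as required.

By Lemma \ref{l5}, the system is standard. By (b01), it has no maximal
point. This contradicts $\ZL(\mathrm C)$.
\end{proof}

\textbf{(B)} The remaining converses use partial functions, as in the
deduction of AC from Tukey's lemma. A family $X$ of partial functions from
$I$ to $S$ is \emph{finitely determined} if it contains every partial
function $x$ such that, for each finite $\lb\subseteq I$, some $x'\in X$
satisfies $x|_\lb=x'|_\lb$. Equality of restrictions includes equality of
their domains.

\begin{lemma}\label{l6}
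Let $I\ne\emptyset$, and let $X\ne\emptyset$ be finitely determined. There
is a standard system on $X$, indexed by the nonempty finite subsets of $I$,
whose order is inclusion.
\end{lemma}

\begin{proof}
Let $\Lb$ be this index set, ordered by inclusion. Put $d_\lb(x,y)=0$ if
$x|_\lb=y|_\lb$, and $d_\lb(x,y)=1$ otherwise. This is a Fang metric, and
each $d_\lb$ satisfies the triangle inequality. Along a Cauchy net, every
finite restriction is eventually constant. The resulting partial function
lies in $X$ and is the limit of the net.

Take $Y=\ell^\infty(\Lb)$ with its usual positive cone, and put
$$F(x)(\lb)=\frac{|\lb\setminus\operatorname{dom}x|}{|\lb|},\qquad
k(\lb)=\frac{e_\lb}{|\lb|}.$$
Let $x\subseteq y$. Then $F(x)-F(y)\ge0$. If $d_\lb(x,y)=1$, the set $\lb$
meets $\operatorname{dom}y\setminus\operatorname{dom}x$, so the $\lb$-th
coordinate of $F(x)-F(y)$ is at least $1/|\lb|$. Hence $x\preceq y$.

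Conversely, let $x\preceq y$ and $i\in\operatorname{dom}x$. Since
$F(x)(\{i\})=0$, we get $d_{\{i\}}(x,y)=0$. Thus $x\subseteq y$. Finally,
the section of $x$ is the intersection of the closed sets
$\{y;\ d_{\{i\}}(x,y)=0\}$ over $i\in\operatorname{dom}x$.
\end{proof}

\begin{proposition}\label{p5}
For standard systems, $\ZL(\ka)$ implies $\DC_\ka$, and $\ZL(\infty)$
implies AC.
\end{proposition}

\begin{proof}
Let $T$ be a $\ka$-scheme. Let $X$ consist of the functions $x$, defined on
some ordinal $\delta\le\ka$, such that each $x(\al)$ is a member of $T$ of
length $\al+1$, and $x(\be)\subseteq x(\al)$ for $\be<\al<\delta$. Each of
these requirements, including the one on the domain, can be tested on pairs
of points of $I=\ka$. So $X$ is finitely determined.

The index set in Lemma \ref{l6} has cardinality $\ka$, so the system is
$\ka$-minorized by its own directions. By $\ZL(\ka)$ there is a maximal
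$x\in X$, with domain $\delta$, say. Put $s=\bigcup_{\al<\delta}x(\al)$. If
$\delta<\ka$, then $s\in T$, and an extension of $s$ of length $\delta+1$
prolongs $x$. Hence $\delta=\ka$, and $s$ is a branch.

For the second assertion, let $(S_i;\ i\in I)$ be a nonempty family of
nonempty sets. Its partial choice functions form a finitely determined
family. Lemma \ref{l6} and $\ZL(\infty)$ give a maximal one, which must be
defined on all of $I$.
\end{proof}

This completes the proof of Theorem \ref{t2}.

\begin{remark}
Under sequential completeness, some hypothesis on the directions or on the
range is necessary even with AC. Apply the formulas of Lemma \ref{l6} to
$I=\om_1$, $S=\{0\}$, and the functions whose domain is a countable ordinal.
Cauchy sequences converge in this family, since countable subsets of $\om_1$
are bounded. All hypotheses of Theorem \ref{t1} except (a02) hold with
$H=K$, and there is no maximal point.
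\end{remark}

\begin{thebibliography}{99}

\bibitem{AM} S. Argyros and S. Mercourakis, \emph{On weakly Lindel\"of
Banach spaces}, Rocky Mountain J. Math., 23 (1993), 395--446.

\bibitem{BMR} J. Baumgartner, J. Malitz and W. Reinhardt, \emph{Embedding
trees in the rationals}, Proc. Nat. Acad. Sci. USA, 67 (1970), 1748--1753.

\bibitem{Bl} A. Blass, \emph{Injectivity, projectivity, and the axiom of
choice}, Trans. Amer. Math. Soc., 255 (1979), 31--59.

\bibitem{BB} H. Brezis and F. E. Browder, \emph{A general principle on
ordered sets in nonlinear functional analysis}, Advances Math., 21 (1976),
355--364.

\bibitem{Br} N. Brunner, \emph{Topologische Maximalprinzipien}, Z. Math.
Logik Grundlag. Math., 33 (1987), 135--139.

\bibitem{Co} H. H. Corson, \emph{The weak topology of a Banach space},
Trans. Amer. Math. Soc., 101 (1961), 1--15.

\bibitem{DM} J. Dodu and M. Morillon, \emph{The Hahn--Banach property and
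the axiom of choice}, Math. Logic Quart., 45 (1999), 299--314.

\bibitem{Ek} I. Ekeland, \emph{Nonconvex minimization problems}, Bull. Amer.
Math. Soc. (N.S.), 1 (1979), 443--474.

\bibitem{FGN} F. Flores-Baz\'an, C. Guti\'errez and V. Novo, \emph{A
Br\'ezis--Browder principle on partially ordered spaces and related ordering
theorems}, J. Math. Anal. Appl., 375 (2011), 245--260.

\bibitem{FM} J. Fossy and M. Morillon, \emph{The Baire category property and
some notions of compactness}, J. London Math. Soc., 57 (1998), 1--19.

\bibitem{GZ} L. Gajek and D. Zagrodny, \emph{Countably orderable sets and
their applications in optimization}, Optimization, 26 (1992), 287--301.

\bibitem{Ha} A. Hamel, \emph{Equivalents to Ekeland's variational principle
in uniform spaces}, Nonlinear Anal., 62 (2005), 913--924.

\bibitem{HZ} A. H. Hamel and C. Z\u alinescu, \emph{Minimal element theorems
revisited}, arXiv:1805.12193.

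\bibitem{Je} T. Jech, \emph{The Axiom of Choice}, North-Holland, Amsterdam,
1973.

\bibitem{Le} A. L\'evy, \emph{The interdependence of certain consequences of
the axiom of choice}, Fund. Math., 54 (1964), 135--157.

\bibitem{Ne} A. B. N\'emeth, \emph{A nonconvex vector minimization problem},
Nonlinear Anal., 10 (1986), 669--678.

\bibitem{Po} R. Pol, \emph{On a question of H. H. Corson and some related
problems}, Fund. Math., 109 (1980), 143--154.

\bibitem{Q} J.-H. Qiu, \emph{A pre-order principle and set-valued Ekeland
variational principle}, arXiv:1311.4951.

\bibitem{T10} M. Turinici, \emph{Variational principles in Fang uniform
spaces}, arXiv:1006.3703.

\bibitem{T13} M. Turinici, \emph{Gauge Brezis--Browder principles and
dependent choice}, arXiv:1302.5415.

\bibitem{Va} L. Va\v s\'ak, \emph{On one generalization of weakly compactly
generated Banach spaces}, Studia Math., 70 (1981), 11--19.

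\bibitem{ZL} J. Zhu and S. J. Li, \emph{Generalization of ordering
principles and applications}, J. Optim. Theory Appl., 132 (2007), 493--507.

\end{thebibliography}

\end{document}
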